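\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ol}{\overline}

\title{A Short Proof of the Influence Function Characterization\\ for Longitudinal Proximal Causal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal causal inference uses proxies of unmeasured confounders to learn the joint effect of a sequence of treatments. The main theorem of \citet{ying} describes the influence functions of all regular and asymptotically linear estimators of a marginal structural mean model (MSMM) in this setting. We give a short proof of a necessary and sufficient version, for any length of follow-up. It consists of one summation by parts, the projection theorem and one explicit submodel. The proof also shows that the original statement needs a condition linking successive time points. This condition follows from either the completeness or the surjectivity assumptions of that paper, and an example on sixteen points shows that it cannot be dropped. Under the condition we recover the original statement. Our version holds without it.
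\end{abstract}

\section{Introduction}
Marginal structural models \citep{robins} are usually fitted on the premise that every time-varying confounder has been recorded. When the records are only noisy traces of the confounders, the usual weighting and regression estimators are biased. Proximal methods replace them with new estimators, and semiparametric theory asks what the full class of such estimators is.

\subsection{The Proximal Framework}
The framework of \citet{miao} and \citet{tchetgen} sorts covariates into ordinary confounders $X$, treatment proxies $Z$ and outcome proxies $W$. Outcome regressions give way to outcome bridge functions of $(W,X)$, and inverse probability weights give way to treatment bridge functions of $(Z,X)$ \citep{cui}. Both kinds solve integral equations. \citet{ying}, henceforth YMST, developed the longitudinal theory. Their Theorem 2 identifies counterfactual means by treatment bridges. Their Theorem 3, which is our main subject, characterizes regular and asymptotically linear (RAL) estimators, and its corollary gives the efficiency bound.

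\subsection{Related Literature and Contributions}
The established proof has three stages. One differentiates the bridge equations along a submodel, eliminates the derivatives of the bridges one time point at a time to find a gradient, and then analyzes the tangent space. Versions appear in \citet{cui}, in \citet{gao}, and in \citet{dukes}, who follow the proof of YMST. We were unable to consult the supplement containing that proof, so our comparison rests on these versions. They take the tangent space to consist of the scores that satisfy the differentiated equations. \citet[Appendix E.1]{bennett} point out that this needs justification. A second route, used for negative controls by \citet{chenxie}, invokes the general theory of \citet{aichen}, which orthogonalizes the residuals sequentially and inverts their conditional covariances.

Our proof treats the MSMM as one more bridge equation, placed at time $-1$. A single summation by parts then replaces the three stages and produces all influence functions at once. We also construct the required submodels. The proof of the characterization uses no factorization of scores, induction over time, orthogonalization, or inversion of an operator or covariance matrix.

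The ingredients have precedents. Duality between a conditional moment equation and its adjoint underlies \citet{severini} and \citet{chensantos}, and weights in the null space of an adjoint are used to build orthogonal moments by \citet{arganaraz}. Treatment bridge equations without denominators appear in \citet{cui}, \citet{kallus} and the estimating equations of YMST. Moving a mean with a small, distant mass goes back to \citet{bahadur}. Our contribution is the short argument that combines them, and the correction that it reveals.

Section \ref{sec:pre} fixes notation. Section \ref{sec:id} treats identification, for completeness. Section \ref{sec:semi} states the characterization and derives the results of YMST from it, and Section \ref{sec:dis} discusses its scope. All proofs are in the Appendix, and none uses a result of YMST.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
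We observe independent copies of $O=(Y,\ol A(K),\ol X(K),\ol Z(K),\ol W(K))$ with law $P$. A bar denotes history from time $0$. Treatments are binary, $Y$ is real, and the covariates are Euclidean vectors, whose laws may be discrete or degenerate. The main text of YMST has $K=1$. The MSMM states that $\E(Y_a\mid V)=g(a,V;\beta)$ for each regime $a\in\cA=\{0,1\}^{K+1}$. Here $Y_a$ is a potential outcome, $V\subset X(0)$, and $\beta\in\mathbb R^p$ has true value $\beta_*$. For $0\le k\le K$ put
\[
I_k^a=\ind\{\ol A(k)=\ol a(k)\},\qquad
\cF_k=\sigma\{\ol Z(k),\ol A(k),\ol X(k)\},\qquad
\cG_k=\sigma\{\ol W(k),\ol X(k)\},
\]
and let $I_{-1}^a=1$ and $\cF_{-1}=\sigma(V)$.

Outcome bridges are variables $H_k^a=h_k\{\ol W(k),a,\ol X(k)\}$, $0\le k\le K$. Extend them by $H_{K+1}^a=Y$ and $H_{-1}^a=g(a,V;\beta)$. The outcome bridge equations and the observed-data MSMM together read
\begin{equation}\label{eq:model}
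\E(\rho_k^a\mid\cF_k)=0,\qquad \rho_k^a=I_k^a(H_{k+1}^a-H_k^a),\qquad -1\le k\le K,\quad a\in\cA .
\end{equation}
As in YMST, the model $\cM$ contains every law under which some $(h,\beta)$ solves \eqref{eq:model}. We fix a solution $(h,\beta_*)$ at $P$. We often write $j$ for the pair $(k,a)$, with $\cF_j=\cF_k$.

Treatment bridges are variables $Q_k^a=q_k\{\ol Z(k),\ol a(k),\ol X(k)\}$, with $Q_{-1}^a=1$, such that
\begin{equation}\label{eq:q}
\E\{Q_k^a\mid\ol a(k),\cG_k\}=\frac{\E\{Q_{k-1}^a\mid\ol a(k-1),\cG_k\}}{P\{A(k)=a(k)\mid\ol a(k-1),\cG_k\}},\qquad 0\le k\le K .
\end{equation}
Set $J_k^a=I_k^aQ_k^a$. Multiplying \eqref{eq:q} by $\E(I_k^a\mid\cG_k)$ gives
\begin{equation}\label{eq:J}
\E(J_k^a-J_{k-1}^a\mid\cG_k)=0 .
\end{equation}

\subsection{Assumptions}
The first two assumptions involve unmeasured confounders $\ol U(K)$. They are used only in Theorem \ref{thm:id} and Remark \ref{rem:C}.

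\begin{assump}[Latent Randomization]\label{as:lat}
We have $Y=Y_{\ol A(K)}$. For all $a$ and $0\le k\le K$, given $\ol A(k-1)=\ol a(k-1)$, $\ol U(k)$ and $\ol X(k)$, the event $A(k)=a(k)$ has positive probability, and $\{\ol Z(k),A(k)\}$ is independent of $\{\ol W(k),Y_a\}$.
\end{assump}

\begin{assump}[Completeness]\label{as:comp}
For all $a$ and $0\le k\le K$, under the law given $\ol A(k)=\ol a(k)$, a square-integrable $\nu\{\ol U(k),\ol X(k)\}$ with conditional mean zero given $\cG_k$ vanishes almost surely.
\end{assump}

The first follows from Assumptions 1--3 of YMST with consistency and positivity. The second follows from their Assumption 5(a). The last assumption, in force throughout Section \ref{sec:semi}, supplies the moments and derivatives that appear in the statements.

\begin{assump}[Moments]\label{as:mom}
Each $\rho_j$ lies in $L^2(P)$, and so do $J_j$ and $J_j\rho_j$ whenever treatment bridges are used. The map $\beta\mapsto g(a,V;\beta)\in L^2(P)$ is differentiable at $\beta_*$, with gradient $\dot g_a$.
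\end{assump}

\section{Identification by Treatment Bridge Functions}\label{sec:id}
The form \eqref{eq:J} reduces identification to a telescoping sum. The argument is that of \citet{cui} with denominators cleared.

\begin{thm}[Theorem 2 of YMST]\label{thm:id}
Let Assumptions \ref{as:lat} and \ref{as:comp} hold, and let $Q$ solve \eqref{eq:q}. Suppose that $J_k^a$ and $J_k^aY_a$ are integrable for $-1\le k\le K$, and that both sides of \eqref{eq:latent} are square integrable given $\ol a(k)$, so that completeness applies to them. Then
\begin{equation}\label{eq:latent}
\E\{Q_k^a\mid\ol a(k),\ol U(k),\ol X(k)\}=\frac{\E\{Q_{k-1}^a\mid\ol a(k-1),\ol U(k),\ol X(k)\}}{P\{A(k)=a(k)\mid\ol a(k-1),\ol U(k),\ol X(k)\}}
\end{equation}
for $0\le k\le K$, and $\E(Y_a\mid V)=\E(J_K^aY\mid V)$.
\end{thm}

\section{Semiparametric Theory for the MSMM}\label{sec:semi}
\subsection{Submodels}
An \emph{array} is a family $f=(f_j)$ in which each $f_j$ is $\cF_j$-measurable and vanishes when $I_j=0$. Put $\sigma_j^2=1+\E(\rho_j^2\mid\cF_j)$. Let $\cH$ be the Hilbert space of arrays $\ell$ with $\|\ell\|^2=\sum_j\E(\ell_j^2/\sigma_j^2)<\infty$.

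Take $s\in L_0^2(P)$, the space of square-integrable functions with mean zero, a vector $b\in\mathbb R^p$, and $\cG_k$-measurable $\delta_k^a\in L^2(P)$ for $0\le k\le K$. Extend the latter by $\delta_{K+1}^a=0$ and $\delta_{-1}^a=\dot g_a^\top b$. When $(P,\beta,h)$ moves in the direction $(s,b,\delta)$, the product rule gives the derivative of \eqref{eq:model} as
\[
\ell_k^a(s,b,\delta)=\E(\rho_k^as+\Delta_k^a\mid\cF_k),\qquad \Delta_k^a=I_k^a(\delta_{k+1}^a-\delta_k^a).
\]
This array lies in $\cH$ by the conditional Cauchy--Schwarz inequality.

A \emph{submodel with direction $(s,b)$} is a path $(P_t,h_t,\beta_t)$, for small $t\ge0$, of solutions of \eqref{eq:model} that starts at $(P,h,\beta_*)$ and has three properties: $P_t$ is differentiable in quadratic mean with score $s$, $\beta_t=\beta_*+tb+o(t)$, and
\begin{equation}\label{eq:product}
\|\ell\{s,b,(h_t-h)/t\}\|\to0\qquad(t\to0).
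\end{equation}
Condition \eqref{eq:product} is the customary requirement that \eqref{eq:model} may be differentiated under the integral sign, without asking that $(h_t-h)/t$ itself converge. Some such requirement is needed for regular estimators to exist \citep{bahadur,graham}. Our necessary conditions hold a fortiori for any larger class of paths.

An estimator has influence function $S\in L_0^2(P)^p$ if $\widehat\beta-\beta_*=n^{-1}\sum_iS(O_i)+o_P(n^{-1/2})$. It is regular if $n^{1/2}(\widehat\beta-\beta_t)$ has the same limit law under $P_t$, $t=n^{-1/2}$, for every submodel. The following lemma says that every solution of the differentiated equations, even an approximate one, comes from a submodel.

\begin{lem}\label{lem:path}
If the infimum of $\|\ell(s,b,\delta)\|$ over bounded $(\delta_k^a)_{0\le k\le K,\,a\in\cA}$ is zero, then some submodel has direction $(s,b)$.
\end{lem}

\subsection{The Set of Influence Functions}
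A \emph{weight} is an array $f$ such that every $f_j$ and $f_j\rho_j$ is square integrable. It is \emph{balanced} if it satisfies the treatment bridge equation \eqref{eq:J}, that is,
\[
\E(f_k^a-f_{k-1}^a\mid\cG_k)=0,\qquad 0\le k\le K,\quad a\in\cA .
\]
For scalar or $\mathbb R^p$-valued weights, define
\[
\Phi(f)=\sum_jf_j\rho_j,\qquad \kappa(f)=\sum_a\E(f_{-1}^a\dot g_a^\top).
\]

\begin{thm}\label{thm:main}
An estimator with influence function $S$ is regular in $\cM$ at $P$ if and only if
\[
S\in\operatorname{closure}\{\Phi(f): f\text{ is a balanced $\mathbb R^p$-valued weight and }\kappa(f)=\mathrm{Id}\},
\]
where the closure is taken in $L^2(P)^p$.
\end{thm}

To put this in the form used by YMST, suppose that treatment bridges exist. For $\mathbb R^p$-valued $d(a,V)$ let
\[
\Xi_a=\sum_{k=-1}^KJ_k^a\rho_k^a,\qquad R(d)=\sum_ad(a,V)\,\Xi_a,\qquad \kappa(d)=\sum_a\E\{d(a,V)\dot g_a^\top\}.
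\]
These are their $\Xi(\beta_*)_a$, $R(\beta_*,d)$ and $k(d)$. Let $T_k$ be the conditional expectation operator from $L^2\{\ol W(k),\ol A(k),\ol X(k)\}$ to $L^2(\cF_k)$, let $T_k^*$ be its adjoint, and set\footnote{YMST print $T_1$ as a map into $L^2(\cF_0)$, although $\cT_1$ tests an $\cF_1$-measurable function against its range. We read this as a slip in the index. Example \ref{ex} applies under either reading.}
\[
\cT_k=\{s\in L_0^2(P):\E(\rho_k^as\mid\cF_k)\in\operatorname{range}(T_k)\text{ for all }a\}.
\]

\begin{cor}[Theorem 3 of YMST, corrected]\label{cor:ymst}
Suppose that \eqref{eq:q} has a solution at $P$. Let $\cN$ be the set of all $\Phi(u)$ with $u$ a balanced weight and $u_{-1}^a=0$ for all $a$. The influence function of any RAL estimator satisfies
\begin{equation}\label{eq:correct}
S\in\operatorname{closure}\{\kappa(d)^{-1}R(d)+\cN\},
\end{equation}
where $d$ ranges over bounded functions with $\kappa(d)$ invertible, and spaces are added in each coordinate. If moreover
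\begin{equation}\tag{C}\label{eq:C}
\E(v\mid\cG_{k+1})=0\quad\text{for all }v\in\ker T_k^*\text{ and }0\le k<K,
\end{equation}
then
\begin{equation}\label{eq:ymst}
S\in\operatorname{closure}\{\kappa(d)^{-1}R(d)+\cT_K^\perp+\dots+\cT_0^\perp\}.
\end{equation}
\end{cor}

\begin{rem}\label{rem:C}
Condition \eqref{eq:C} is immediate when $\ker T_k^*=\{0\}$ for $k<K$. It therefore holds under Assumption 4(b) of YMST, which they use to obtain outcome bridges, and also under their Assumption 6, that the $T_k$ are surjective. It holds as well under our Assumption \ref{as:comp} when $\ol Z(k)$ is independent of $\cG_{k+1}$ given $\{\ol U(k),\ol A(k),\ol X(k)\}$, as in their canonical graph (their Figure 2). Indeed, for $v\in\ker T_k^*$, the variable $\E\{v\mid\ol U(k),\ol A(k),\cG_{k+1}\}$ then depends only on $\{\ol U(k),\ol A(k),\ol X(k)\}$. It has mean zero given $\{\ol A(k),\cG_k\}$, so it vanishes.
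\end{rem}

YMST state \eqref{eq:ymst} without \eqref{eq:C}. In that generality it is false, because a change in the weight at one time can force a change at the next.

\begin{exmp}\label{ex}
Let $K=1$. Take independent variables $A(0),A(1)$ uniform on $\{0,1\}$ and $Z,Y$ uniform on $\{-1,1\}$. Put $Z(0)=W(1)=Z$, and let all other covariates be constant. Use the saturated model $g(a;\beta)=\beta_a$. Then $h=0$ and $\beta_*=0$. The treatment bridges are exactly $Q_k^a=2^{k+1}(1+c_{a(0)}Z)$, $k=0,1$, for constants $c_0,c_1$. Hence $\kappa(d)^{-1}R(d)$ has coordinates $\Xi_a=4I_1^a(1+c_{a(0)}Z)Y$ for every $d$.

Estimate $\beta_a$ by the mean of $Y$ among subjects with $\ol A(1)=a$, keeping only those with $Z=1$ when $a(1)=1$. The influence function is $S_a=4I_1^a\{1+a(1)Z\}Y$. This estimator is regular by Theorem \ref{thm:main}: for coordinate $a$ take $f_{-1}^a=1$ and $f_k^a=2^{k+1}I_k^a\{1+a(1)Z\}$, $k=0,1$, with zero weight on other regimes. It is also regular in the elementary sense on the sixteen support points, where \eqref{eq:model} says just that $\E\{Y\mid\ol A(1)=a,Z\}=\beta_a$.

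Now $s=ZY$ lies in $\cT_0\cap\cT_1$, since $\rho_0^a=0$ and $\E(Ys\mid\cF_1)=Z=W(1)$. Every element $S'$ of the set in \eqref{eq:ymst} therefore has $\E(S'_as)=c_{a(0)}$, which does not depend on $a(1)$. But $\E(S_as)=a(1)$. So \eqref{eq:ymst} fails for every choice of treatment bridges.
\end{exmp}

Finally, stack the $\Xi_a$ into a vector $\Xi$, let $G$ be the matrix with rows $\dot g_a^\top$, and put $\Sigma=\E(\Xi\Xi^\top\mid V)$. Viewing $d$ as a matrix with columns $d(a,V)$, we have $R(d)=d\,\Xi$ and $\kappa(d)=\E(dG)$. The optimal index takes the form familiar from \citet{chamberlain}.

\begin{cor}[Corollary 1 of YMST]\label{cor:eff}
Suppose that \eqref{eq:q} has a solution at $P$ and that every $T_k$ is surjective, or merely has dense range. Suppose that $\Omega=\E(G^\top\Sigma^{-1}G)$ is well defined, finite and nonsingular. Then every RAL estimator has influence function $\kappa(d)^{-1}R(d)$ for some $d$. The optimal index is $d_{\mathrm{eff}}=G^\top\Sigma^{-1}$, and the efficiency bound is $\Omega^{-1}$.
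\end{cor}

\section{Discussion}\label{sec:dis}
The influence functions of a proximal MSMM are the limits of weighted sums of residuals whose weights solve the treatment bridge equation and are normalized at time $-1$. This description needs no completeness, surjectivity or uniqueness of bridges.

Lemma \ref{lem:path} uses the model $\cM$ as YMST define it, with no restriction beyond \eqref{eq:model}. The true law may be discrete, but the paths put mass $o(t^2)$ on a $P$-null set. Like other laws in $\cM$, they need not admit treatment bridges or determine $(h,\beta)$ uniquely. A smaller model, such as one with a prescribed support, needs its own version of the lemma, after which the remaining arguments apply unchanged. Whether a given influence function is attained by an estimator with estimated bridges is a separate question, which we do not address.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:id}}
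Fix $a$ and $k$. The variable $D=J_k^a-J_{k-1}^a$ vanishes unless $I_{k-1}^a=1$, so we may work conditionally on that event. Let $\pi=\E\{I_k^a\mid\ol U(k),\ol X(k)\}>0$ and $\nu=\E\{D\mid\ol U(k),\ol X(k)\}/\pi$. Then $\nu$ is the difference between the two sides of \eqref{eq:latent}. By Assumption \ref{as:lat}, neither conditional expectation changes if we also condition on $\{\ol W(k),Y_a\}$. So \eqref{eq:J} gives
\[
\E(I_k^a\nu\mid\cG_k)=\E(\pi\nu\mid\cG_k)=\E(D\mid\cG_k)=0 .
\]
Assumption \ref{as:comp} and $\pi>0$ yield $\nu=0$, which is \eqref{eq:latent}. It follows that $\E(DY_a\mid V)=\E(\pi\nu Y_a\mid V)=0$. Remove the conditioning, sum over $k$, and use $J_{-1}^a=1$ and $J_K^aY_a=J_K^aY$. \qed

\subsection{Proof of Lemma \ref{lem:path}}
We tilt $P$, and then cancel the remaining error in each equation with a negligible mass.

\emph{Tilting.} Run slowly enough through a minimizing sequence to obtain $\delta_t$ bounded by $t^{-1/3}$ with $\|\ell(s,b,\delta_t)\|\to0$ as $t\to0$. Let $s_t$ be $s$ clipped at $\pm t^{-1/3}$, so that $1+ts_t>0$ for $t<1$. Put $\beta_t=\beta_*+tb$ and $h_t=h+t\delta_t$. The new residuals are $\rho_{j,t}=\rho_j+t\Delta_j+o(t)$ in $L^2(P)$, where $\Delta_j$ is formed from $(b,\delta_t)$. Define the errors $r_j=\E\{(1+ts_t)\rho_{j,t}\mid\cF_j\}$, which vanish when $I_j=0$. Expanding the product and using \eqref{eq:model},
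\[
\E|r_j|\le t\,\E|\ell_j(s,b,\delta_t)|+t\,\E|\rho_j(s_t-s)|+t^2\,\E|s_t\Delta_j|+o(t)=o(t).
\]
Here we used $\E|\ell_j|\le\|\ell\|(\E\sigma_j^2)^{1/2}$, the convergence $s_t\to s$ in $L^2(P)$, and $\E|s_t\Delta_j|=O(t^{-2/3})$.

\emph{Cancelling.} For each $j=(k,a)$ and $\epsilon=\pm1$, choose a distinct point $w_{j,\epsilon}$ that is not an atom of $W(0)$. On the $P$-null set $\{W(0)=w_{j,\epsilon}\}$, redefine the bridges as
\[
H_{m,t}^{a'}=g(a',V;\beta_t)+(\epsilon/t)\ind\{a'=a,\ m>k\},\qquad 0\le m\le K,\quad a'\in\cA .
\]
Let $\mu_j$ be the image of the measure $t|r_j|\,dP$ under the map that, with $\epsilon=-\operatorname{sign}(r_j)$, replaces
\[
W(0)\ \text{ by }\ w_{j,\epsilon},\qquad Y\ \text{ by }\ g\{\ol A(K),V;\beta_t\}+(\epsilon/t)\ind\{\ol A(K)=a\}.
\]
This map leaves all $\cF_K$-measurable variables unchanged. On its image, $\rho_{j,t}=I_j\epsilon/t$ and every other residual is zero. Hence $\mu=(1+ts_t)P+\sum_j\mu_j$ satisfies
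\[
\int\varphi\,\rho_{j,t}\,d\mu=\E(\varphi r_j)+\E(\varphi\,\epsilon|r_j|)=0
\]
for every $j$ and every bounded $\cF_j$-measurable $\varphi$. Let $P_t$ be $\mu$ divided by its total mass. Then $(P_t,h_t,\beta_t)$ solves \eqref{eq:model}, and \eqref{eq:product} holds by the choice of $\delta_t$.

Each $\mu_j$ has mass $t\,\E|r_j|=o(t^2)$, so the total mass is $1+t\,\E s_t+o(t^2)=1+o(t)$. Also $\{(1+ts_t)^{1/2}-1\}/t$ is dominated by $|s|$ and tends to $s/2$. Thus $P_t$ is differentiable in quadratic mean with score $s$. The second moments of the residuals converge as well, since $\int\rho_{j,t}^2\,d\mu_j=\E|r_j|/t\to0$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
We use Le Cam's third lemma in the following form \citep[Example 6.7 and Lemma 25.14]{vdv}. If $P_t$ is differentiable in quadratic mean with score $s$, and $\widehat\beta$ has influence function $S$, then $n^{1/2}(\widehat\beta-\beta_*)$ converges in law to $N\{\E(Ss),\E(SS^\top)\}$ under $P_{n^{-1/2}}$. So $\widehat\beta$ is regular if and only if $\E(Ss)=b$ for every submodel direction $(s,b)$.

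For any scalar weight $f$, summation by parts in $k$ gives
\begin{equation}\label{eq:abel}
\sum_j\E\{f_j\,\ell_j(s,b,\delta)\}=\E\{\Phi(f)s\}-\kappa(f)b-\sum_a\sum_{k=0}^K\E\{(f_k^a-f_{k-1}^a)\delta_k^a\}.
\end{equation}
Weights are the arrays with $\sigma_jf_j\in L^2(P)$, so the maps $\ell\mapsto\sum_j\E(f_j\ell_j)$ are exactly the continuous linear functionals on $\cH$. By \eqref{eq:abel}, those that annihilate the subspace $\{\ell(0,0,\delta):\delta\text{ bounded}\}$ come from the balanced weights. We claim that $(s,b)$ is a submodel direction if and only if
\begin{equation}\label{eq:orth}
\E\{\Phi(f)s\}=\kappa(f)b\qquad\text{for every balanced scalar weight }f.
\end{equation}
Necessity follows from \eqref{eq:product} and \eqref{eq:abel}. Conversely, \eqref{eq:orth} says that every balanced weight annihilates $\ell(s,b,0)$. By the projection theorem, $\ell(s,b,0)$ lies in the closure of the subspace above. Since $\ell(s,b,\delta)=\ell(s,b,0)+\ell(0,0,\delta)$, Lemma \ref{lem:path} applies.

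Let $\cB\subset L_0^2(P)\times\mathbb R^p$ be the linear space of pairs $(\Phi(f),\kappa(f)^\top)$ with $f$ a balanced scalar weight. By the claim, the pairs $(s,-b)$ from submodels make up $\cB^\perp$. Regularity therefore means that $(S_i,e_i)\in\cB^{\perp\perp}=\operatorname{closure}(\cB)$ for each $i$, where $e_i$ is the $i$th unit vector. Equivalently, there are balanced $\mathbb R^p$-valued weights $f^{(n)}$ with $\Phi(f^{(n)})\to S$ and $\kappa(f^{(n)})\to\mathrm{Id}$. Replace $f^{(n)}$ by $\kappa(f^{(n)})^{-1}f^{(n)}$ to finish. \qed

\subsection{Proof of Corollary \ref{cor:ymst}}
Let $f$ be balanced with $\kappa(f)=\mathrm{Id}$, and put $d(a,V)=f_{-1}^a$. Multiplication by a bounded function of $V$ preserves balance. Multiplying $f$ by $\ind\{\max_a|d(a,V)|\le n\}$ and renormalizing changes $\Phi(f)$ by $o(1)$ in $L^2(P)^p$, so we may assume that $d$ is bounded. By \eqref{eq:J}, the weight $u_k^a=f_k^a-d(a,V)J_k^a$ is balanced, and $u_{-1}^a=0$. Since $\Phi(f)=R(d)+\Phi(u)$ and $\kappa(d)=\mathrm{Id}$, Theorem \ref{thm:main} gives \eqref{eq:correct}.

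Now assume \eqref{eq:C}, and consider one coordinate of $u$. Because $u_k^a$ vanishes unless $\ol A(k)=\ol a(k)$, it lies in $\ker T_k^*$ exactly when $\E(u_k^a\mid\cG_k)=0$. This holds at $k=0$ by balance, and passes from $k$ to $k+1$ by \eqref{eq:C} and balance. So each $u_k^a$ is orthogonal to the range of $T_k$. For $s\in\cT_k$ we get $\E(u_k^a\rho_k^as)=\E\{u_k^a\,\E(\rho_k^as\mid\cF_k)\}=0$. Thus $u_k^a\rho_k^a\in\cT_k^\perp$, which proves \eqref{eq:ymst}. \qed

\subsection{Proof of Corollary \ref{cor:eff}}
Every $\ker T_k^*$ is zero, so \eqref{eq:C} holds and the preceding proof gives $u=0$. Hence $d_n\Xi\to S$ for some $d_n$ with $\E(d_nG)=\mathrm{Id}$. The variables $d\,\Xi$ and $d\,\Sigma^{1/2}$ have the same $L^2$ norm for every $d$, so $d_n\Sigma^{1/2}$ converges in $L^2$ to some $d\,\Sigma^{1/2}$, and $S=d\,\Xi$. Since $\Sigma^{-1/2}G$ is square integrable, $\kappa(d)=\lim\E(d_nG)=\mathrm{Id}$.

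Let $S_{\mathrm{eff}}=\Omega^{-1}d_{\mathrm{eff}}\,\Xi$. Truncating $d_{\mathrm{eff}}$ and renormalizing shows that $S_{\mathrm{eff}}$ belongs to the set in Theorem \ref{thm:main}. Finally, $\E(SS_{\mathrm{eff}}^\top)=\E(dG)\,\Omega^{-1}=\Omega^{-1}=\operatorname{var}(S_{\mathrm{eff}})$. Therefore $\operatorname{var}(S)-\Omega^{-1}=\operatorname{var}(S-S_{\mathrm{eff}})$, which is positive semidefinite. \qed

\end{document}
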